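# Deterministic K-Identification with a Limited Number of Look-Ups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic K-identification (DKI) is studied for receivers that cannot afford to examine all $K=2^{\kappa n}$ target messages. The receiver files the targets in buckets that do not depend on the target set, with each message in at most $2^{o(n)}$ buckets. It may adaptively test $K^\rho$ buckets for occupancy, where $0\le\rho<1$. For every discrete memoryless channel with distinct rows and an input cost constraint, we show that the capacity of this model tends, as $\kappa\to0$, to
$$\max_{P_X}\ \min_{U-X-Y}\Big\{I(U;X)+\frac{I(X;Y|U)}{1-\rho}\Big\}.$$
The same expression is a strong converse bound for every $\kappa>0$. It rises from the Shannon capacity at $\rho=0$ to the deterministic identification capacity as $\rho\to1$. For the unconstrained binary symmetric channel with crossover probability $\varepsilon$, it equals $(1-h(\varepsilon))/(1-\rho)$ whenever $\rho\le4\varepsilon(1-\varepsilon)$.

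**Keywords:** Deterministic K-Identification, Binary Symmetric Channel, Search Complexity, Sequential Decoding

## 1 Introduction

In many monitoring systems, the receiver holds a watch list of events and only has to decide whether the reported event is on the list. Recovering the message in Shannon's sense [1] is more than this task requires. Ahlswede and Dueck [2] developed the theory of testing for a single message with a randomized encoder. The deterministic version goes back to JáJá [3], and it already allows rates above the Shannon capacity [4]. Ahlswede [5] introduced K-identification, in which the list has $K$ entries.

Dabbabi, Salariseddigh, Deppe and Boche [6] studied DKI over the binary symmetric channel (BSC) with exponentially long lists. One of their motivations is that a delay constraint may rule out testing the targets individually. Their decoder, however, computes the distance from the channel output to each of the $K$ target codewords.

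Below the Shannon capacity this effort is unnecessary, since the receiver can decode and then look up its estimate in a table. Above the Shannon capacity, where identification has its advantage, decoding fails. This leads to our question:

*What rate can be achieved if the receiver stores the list in near-linear memory and may consult it only $K^\rho$ times?*

### 1.1 Previous Results

For a discrete memoryless channel (DMC) with distinct rows, the deterministic identification capacity is the largest input entropy allowed by the cost constraint [4]. For the BSC with relative Hamming weight at most $A\le1/2$, it is $h(A)$. The Gilbert-type codes of [6] approach this value for $K=2^{\kappa n}$ when $\kappa>0$ is small enough. Inner and outer bounds on the rate region appear in [7], and the trade-off between rate and reliability for one target is studied in [8, 9]. None of these results limits the receiver's access to the list.

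Search cost has been studied for given or random databases. Dubiner [10] bounded the performance of bucketing methods, and Farhadzadeh, Willems and Voloshynovskiy [11] studied search and memory in clustered identification systems. Andoni, Laarhoven, Razenshteyn and Waingarten [12] found the optimal time–space trade-off for near-neighbor search in the *list-of-points* model. For $K$ uniformly random words of length $n\gg\log K$, queried through a BSC, their query time at near-linear space is $K^{4\varepsilon(1-\varepsilon)+o(1)}$. McCauley [13] showed that function inversion beats the list-of-points bounds, so the scope of such models matters.

In our problem the codebook is designed first, and the list is then an arbitrary subset of it. A construction must therefore serve every list, and a converse must find a hard list in every codebook. To our knowledge, this trade-off has not been studied.

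### 1.2 Contributions

- **Receiver Model.** We count adaptive look-ups in a randomized index. The index is independent of the target set and places each message in at most $2^{o(n)}$ buckets. As in [6], the encoder is deterministic, and errors are maximal over messages and target sets.

- **Capacity Formula.** For DMCs with distinct rows, we determine the capacity of this model in the limit $\kappa\to0$, which is the regime in which [6] attains $h(A)$. The converse holds for every $\kappa>0$. For fixed small $\kappa$, our bounds differ by $O(\kappa\log(1/\kappa))$.

- **Consequences for the BSC.** Within the model, every rate above the Shannon capacity $\mathbb C_{\rm TR}$ needs a positive power of $K$ look-ups. Without a weight constraint and as $\kappa\to0$, the optimal exponent is $1-\mathbb C_{\rm TR}/R$ for $\mathbb C_{\rm TR}<R<\mathbb C_{\rm TR}/(1-2\varepsilon)^2$. This is below the exponent for uncoded random databases, although our lists are worst-case. As the rate approaches the identification capacity, the exponent tends to 1.

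- **Technical Novelty.** The decoder is a sequential decoder in the spirit of Fano [14]. Its metric is chosen at each node of the target tree by a minimax argument, which protects every individual target. The converse extracts from any codebook a distribution with a sharp strong data processing inequality and samples the list from it.

Several ingredients are borrowed. Subtree sizes are estimated by probabilistic counting [15, 16]. The inner code combines the fingerprint method of Kleitman and Winston [17] with image-size arguments in the style of [18]. The link between concave envelopes and strong data processing is from [19], and expansion was used for search lower bounds in [20].

### 1.3 Organization

Section 2 gives the model and the tools. Section 3 states and proves the capacity theorem, and Section 4 concludes. The appendices construct the inner code and evaluate the formula for the BSC.

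### 1.4 Notations

Logarithms have base 2, and $[\![M]\!]=\{1,\dots,M\}$. We write $h$ for binary entropy, $\mathrm{KL}$ for relative entropy, $d_{\rm H}$ for Hamming distance, and $p*\varepsilon=p(1-\varepsilon)+(1-p)\varepsilon$. For a letter, word or message $x$, the law of the channel output is $W_x$. For a distribution $Q$ on such inputs, $H(Q)$ is its entropy and $I(Q)$ is the mutual information between input and output.

## 2 System Model and Preliminaries

### 2.1 System Model

Let $W$ be a DMC with finite alphabets $\mathcal X,\mathcal Y$, where $|\mathcal X|\ge2$, and with pairwise distinct rows. Fix $z\in(0,1)$ such that
$$\sum_y\sqrt{W(y|x)W(y|x')}\le z\qquad\text{for all }x\ne x'.$$
Codewords must satisfy $n^{-1}\sum_t\phi(x_t)\le A$, where $\phi$ is a cost function and $A>\min\phi$. Let $\mathcal P$ be the set of input distributions with mean cost at most $A$, and let $\mathbb C_{\rm TR}=\max_{P\in\mathcal P}I(P)$.

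The setting of [6] is the BSC with $0<\varepsilon<1/2$ and $\phi(x)=x$. There we may take $z=2\sqrt{\varepsilon(1-\varepsilon)}$.

### 2.2 DKI Coding with Look-Ups

**Definition 1 (Code).** An $(n,M,K,D,T,e_1,e_2)$ code consists of codewords $\mathbf c_1,\dots,\mathbf c_M\in\mathcal X^n$ satisfying the cost constraint, and a receiver with a private random seed. The seed is independent of the message, the target set and the noise. Each value of the seed determines:

1. An *index*: a family of subsets of $[\![M]\!]$, called *buckets*, such that each message lies in at most $D$ buckets.
2. For each output $\mathbf y$, a decision tree of depth at most $T$ with leaves labeled Yes or No. Each inner node is a *look-up*, which asks whether a specified bucket meets the target set.

For every target set $\mathbb K\subseteq[\![M]\!]$ with $|\mathbb K|\le K$, we require
$$\Pr(\text{No}\mid\mathbf c_i\text{ sent})\le e_1\ \ (i\in\mathbb K),\qquad \Pr(\text{Yes}\mid\mathbf c_i\text{ sent})\le e_2\ \ (i\notin\mathbb K).$$

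**Definition 2 (Achievable Rate).** Let $\kappa>0$ and $0\le\rho<1$. A sequence of codes is a *$(\kappa,\rho)$-sequence* if
$$K=\lceil2^{\kappa n}\rceil,\qquad D\le2^{o(n)},\qquad T\le K^\rho\,2^{o(n)}.$$
A rate $R\ge 0$ is achievable if some such sequence has $M\ge2^{nR}$ for large $n$ and $e_1,e_2\to0$. The supremum of the achievable rates is $\mathbb C(\kappa,\rho)$.

**Remark 1.** At most $KD=K^{1+o(1)}$ buckets meet the target set, and only their names need to be stored. Computation other than look-ups is free.

Splitting each bucket by the binary prefixes of the message number multiplies $D$ by $O(\log M)$. The receiver can then list the targets in a bucket with $O(\log M)$ look-ups per target. The model thus includes the exhaustive decoder of [6], tries, Bloom filters, and data-independent hashing with subexponential replication. It excludes structures whose layout depends on the target set.

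Unlike [6], we allow fewer than $K$ targets, and the acceptance region need not be a union of single-message regions.

### 2.3 The Rate Function

For $0\le\rho<1$, put $\lambda=1/(1-\rho)$ and $\Phi_\rho(Q)=H(Q)-\lambda I(Q)$. Define
$$F(P,\rho)=\min_{U}\{I(U;X)+\lambda I(X;Y|U)\},\qquad F(\rho)=\max_{P\in\mathcal P}F(P,\rho),$$
where $X\sim P$, $U$ is finite-valued, and $U-X-Y$ is a Markov chain.

The difference $H(P)-F(P,\rho)$ is the upper concave envelope of $\Phi_\rho$ on the simplex, evaluated at $P$; compare [21]. Hence the minimum is attained and is continuous in $P$. For $\rho\le\rho'$ we have $F(\rho)\le F(\rho')\le\frac{1-\rho}{1-\rho'}F(\rho)$, so $F$ is continuous.

At $\rho=0$ the objective is $I(X;U,Y)$, so $F(0)=\mathbb C_{\rm TR}$. Since the rows of $W$ are distinct, $I(Q)$ vanishes only at point masses. By compactness, the maximum of $\Phi_\rho$ over distributions on $\mathcal X$ tends to $0$ as $\rho\to1$. Therefore $F(\rho)\to\max_{P\in\mathcal P}H(P)$.

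We also need a variational form of $\Phi_\rho$. Fix a finite set of inputs, and let $q$ be the output law of some distribution on it. Put
$$Z(q)=\sum_x2^{-\lambda \mathrm{KL}(W_x\|q)},\qquad Q_q(x)=2^{-\lambda \mathrm{KL}(W_x\|q)}/Z(q).$$
The inequality $I(Q)\le\sum_xQ(x)\mathrm{KL}(W_x\|q)$ gives
$$\Phi_\rho(Q)\ge\log Z(q)-\mathrm{KL}(Q\|Q_q),\quad\text{with equality if $q$ is the output law of $Q$.}\tag{1}$$

### 2.4 Standard Tools

**Blowing-up lemma [18, 22].** For $c,\gamma>0$, the following holds for all large $\ell$. If $\nu$ is a product measure on $\mathcal Y^\ell$ and $\nu(B)\ge c$, then the words within distance $\gamma\ell$ of $B$ have $\nu$-measure at least $1-\gamma$.

**Marton's inequality [22].** If $\nu$ is a product measure on $\mathcal Y^n$, then any $\mu$ can be coupled with $\nu$ so that $\mathbb E\,d_{\rm H}\le\sqrt{n\,\mathrm{KL}(\mu\|\nu)}$.

**Mrs. Gerber's lemma [23].** For the BSC, if $U-X-Y$ and $H(X|U)=h(p)$, then $H(Y|U)\ge h(p*\varepsilon)$.

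## 3 DKI Capacity with a Limited Number of Look-Ups

### 3.1 Main Results

Let $\Delta(\beta)=h(\beta)+\beta\log(|\mathcal X|-1)$.

**Theorem 1.** Consider the channel of Section 2.1 and the codes of Definition 1. Let $\kappa>0$ and $0\le\rho<1$.

(a) If $\beta_0=\kappa/\log(1/z)<1/2$, then every positive rate $R<F(\rho)-\Delta(\beta_0)$ is achievable, with $D=O(n^3)$ and $T\le K^\rho$.

(b) Every $(\kappa,\rho)$-sequence with $\limsup(e_1+e_2)<1$ satisfies $\limsup n^{-1}\log M\le F(\rho)$.

Consequently,
$$\lim_{\kappa\to0}\mathbb C(\kappa,\rho)=\sup_{\kappa>0}\mathbb C(\kappa,\rho)=F(\rho).$$
Moreover, $\mathbb C(\kappa,0)=\mathbb C_{\rm TR}$ for every $\kappa>0$.

**Corollary 1.** For the BSC with weight constraint $A>0$, let $\bar A=\min\{A,1/2\}$. Then
$$\lim_{\kappa\to0}\mathbb C(\kappa,\rho)=\min_{0\le p\le\bar A}\Big\{h(\bar A)-h(p)+\frac{h(p*\varepsilon)-h(\varepsilon)}{1-\rho}\Big\}.$$
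This is strictly less than $h(\bar A)$ for every $\rho<1$. If $A\ge1/2$ and $\rho\le4\varepsilon(1-\varepsilon)$, it equals $(1-h(\varepsilon))/(1-\rho)$.

For example, the unconstrained BSC with $\varepsilon=0.11$ has $\mathbb C_{\rm TR}\approx1/2$. For small $\kappa$, the optimal look-up exponent at rate $3/4$ is about $1/3$.

Theorem 1 is proved in Sections 3.2 and 3.3, and Corollary 1 in Appendix B.

### 3.2 Lower Bound (Achievability Proof)

For $\rho=0$, use a transmission code with vanishing maximal error and singleton buckets. The receiver decodes and makes one look-up. This achieves every rate below $\mathbb C_{\rm TR}$ for every $\kappa$.

Now let $\rho>0$. The proof has two steps.

- **Step 1:** We construct a code of fixed length on which, under every prior, the equivocation is at most about a fraction $\rho$ of the entropy. Codewords are strings of such blocks.
- **Step 2:** We search the tree of target codewords block by block. The logarithms of the ratios of successive subtree sizes sum to at most $\log K$ along a path, and this bounds the search.

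Choose $\beta\in(\beta_0,1/2)$, $\rho_0\in(0,\rho)$, a rational $P\in\mathcal P$ and $R_0$ such that
$$R+\Delta(\beta)<R_0<F(P,\rho_0).$$
This is possible by continuity. Rational points are dense in $\mathcal P$, as one sees by rounding down all entries except that of a cheapest letter. Let $H_0=H(Y|X)$ for $X\sim P$.

#### Codebook Construction

**Lemma 1.** Let $\delta>0$. For all large $\ell$ with $\ell P$ integral, there is a set $\mathcal A\subseteq\mathcal X^\ell$ of at least $2^{\ell R_0}$ words of type $P$ such that $\Phi_{\rho_0}(Q)\le\delta\ell$ for every distribution $Q$ on $\mathcal A$.

The proof is in Appendix A. Fix $\delta$, $\ell$ and $\mathcal A$ as in the lemma, with
$$\delta+8/\ell<(\rho-\rho_0)\kappa.\tag{2}$$
They remain fixed as $n\to\infty$. We take $n=m\ell$. Other lengths are handled by appending fewer than $\ell$ cheapest letters, which the receiver ignores.

As in [6], select codewords greedily, here from $\mathcal A^m$. After each choice, delete all words within distance $\beta n$ of it. Each step deletes at most $2^{n\Delta(\beta)}$ words. We obtain $M\ge2^{nR}$ codewords of type $P$ with pairwise distances greater than $\beta n$.

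The next lemma supplies the decoding metric.

**Lemma 2.** Let $w$ be a positive probability vector on a nonempty set $\mathcal A'\subseteq\mathcal A$. There is a kernel $\pi$ from $\mathcal Y^\ell$ to $\mathcal A'$, with all entries at least $1/(2|\mathcal A|)$, such that for every $a\in\mathcal A'$,
$$\mathbb E_{\mathbf Y\sim W_a}\log\frac1{\pi(a|\mathbf Y)}\le\rho_0\log\frac1{w(a)}+\delta\ell+1.$$

*Proof.* For a distribution $Q$ on $\mathcal A'$, let $\mathbf X\sim Q$ have output $\mathbf Y$, and set
$$\psi(Q,\pi)=\mathbb E\log\frac1{\pi(\mathbf X|\mathbf Y)}-\rho_0\,\mathbb E\log\frac1{w(\mathbf X)}.$$
Kernels with entries at least $1/(2|\mathcal A|)$ form a compact convex set. On this set $\psi$ is continuous, linear in $Q$ and convex in $\pi$.

Given $Q$, let $\pi$ be the average of the posterior and the uniform law on $\mathcal A'$. Since $\mathbb E\log(1/w(\mathbf X))\ge H(Q)$,
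$$\psi(Q,\pi)\le H(\mathbf X|\mathbf Y)+1-\rho_0H(Q)=(1-\rho_0)\Phi_{\rho_0}(Q)+1\le\delta\ell+1.$$
By the minimax theorem, one kernel satisfies this bound for all $Q$, and in particular for all point masses. ∎

#### Index Construction

Let $b=\lceil\log K\rceil$, and let $r$ be the least odd integer with $r\ge8\ln(n^2K)$. The seed consists of independent functions $g_1,\dots,g_r:[\![M]\!]\to\{0,1\}^b$, each with uniform and pairwise independent values.

A *prefix* is a string of at most $m$ blocks from $\mathcal A$. For each nonempty prefix $v$, each $t\in[\![r]\!]$ and each $0\le k\le b$, create the bucket
$$B(v,t,k)=\{j:\mathbf c_j\text{ begins with }v,\ \ g_t(j)\text{ begins with }k\text{ zeros}\}.$$
Then $D\le mr(b+1)=O(n^3)$.

Fix a target set. Let $N_v$ be the number of targets whose codewords begin with $v$, and call $v$ *occupied* if $N_v\ge1$. The $r(b+1)$ look-ups belonging to $v$ reveal whether it is occupied. If it is, they also reveal, for each $t$, the largest $k_t$ such that $B(v,t,k_t)$ meets the target set. Let $\hat N_v$ be the median of $2^{k_1},\dots,2^{k_r}$.

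**Lemma 3.** With probability at least $1-1/n$ over the seed,
$$N_v/16\le\hat N_v\le8N_v\qquad\text{for all nonempty occupied }v.\tag{3}$$

*Proof.* This is the argument of [16]. A union bound gives $\Pr(2^{k_t}>8N_v)\le1/8$.

The inequality $2^{k_t}\ge N_v/16$ is automatic if $N_v\le16$. Otherwise, choose $k$ with $N_v/16<2^k\le N_v/8$. The number of targets in $B(v,t,k)$ has mean at least 8 and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/8$.

Thus each $2^{k_t}$ lies in the required range with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-r/8}\le1/(n^2K)$. There are at most $nK$ nonempty occupied prefixes. ∎

#### Encoding

Message $i$ is sent as $\mathbf c_i$.

#### Decoding

Split the output into blocks $\mathbf y_1,\dots,\mathbf y_m$. For an occupied prefix $v$ with $k<m$ blocks, let $\mathcal A_v=\{a:va\text{ is occupied}\}$ and
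$$w_v(a)=\hat N_{va}\Big/\sum_{a'\in\mathcal A_v}\hat N_{va'}.$$
Let $\pi_v$ be the kernel of Lemma 2 for $w_v$, with one choice fixed for each weight vector. Define costs by
$$\Lambda(\emptyset)=0,\qquad\Lambda(va)=\Lambda(v)+\log\frac1{\pi_v(a|\mathbf y_{k+1})},$$
and set the threshold
$$L=\rho_0\log K+m(\delta\ell+8)+n^{2/3}.$$

The receiver starts by keeping the empty prefix. For each kept prefix $v$ with fewer than $m$ blocks, it looks up all buckets of all $va$, $a\in\mathcal A$. It keeps the occupied $va$ with $\Lambda(va)\le L$.

A kept prefix with $m$ blocks is the codeword of a target $j$. The receiver answers Yes if, for some such $j$, the output lies in
$$\mathbb T_j=\{\mathbf y:|\log W^n(\mathbf y|\mathbf c_j)+nH_0|\le n^{2/3}\}.$$
Otherwise it answers No.

At each depth, the values $2^{-\Lambda(v)}$ of the occupied prefixes sum to at most 1. So at most $2^L$ prefixes are kept per depth, for every seed and every output. By (2), for large $n$,
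$$T\le m\,2^L\,|\mathcal A|\,r(b+1)\le2^{n(\rho_0\kappa+\delta+8/\ell)+o(n)}\le K^\rho.$$

#### Error Analysis

Chebyshev's inequality gives $W^n(\mathbb T_i|\mathbf c_i)\ge1-O(n^{-1/3})$, uniformly in $i$.

*Type I error.* Let $i\in\mathbb K$ and $\mathbf c_i=a_1\cdots a_m$, and put $v_k=a_1\cdots a_k$. Fix a seed satisfying (3). Then $w_{v_{k-1}}(a_k)\ge N_{v_k}/(128N_{v_{k-1}})$, so
$$\sum_{k=1}^m\log\frac1{w_{v_{k-1}}(a_k)}\le\log K+7m.$$
The kernels $\pi_v$ depend on the seed and the target set, but not on the output. Hence $\Lambda(\mathbf c_i)$ is a sum of $m$ independent variables with values in $[0,\log(2|\mathcal A|)]$.

By Lemma 2, its mean is at most $L-n^{2/3}$. It therefore exceeds $L$ with probability $O(n^{-1/3})$. Costs do not decrease along a path, so $\Lambda(\mathbf c_i)\le L$ implies that $\mathbf c_i$ is kept. Together with Lemma 3, this gives $e_1=O(n^{-1/3})$.

*Type II error.* Let $i\notin\mathbb K$. The answer Yes requires $\mathbf y\in\mathbb T_j$ for some $j\in\mathbb K$. On $\mathbb T_i\cap\mathbb T_j$ we have
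$$W^n(\mathbf y|\mathbf c_i)\le2^{n^{2/3}}\sqrt{W^n(\mathbf y|\mathbf c_i)W^n(\mathbf y|\mathbf c_j)}.$$
Summing over $\mathbf y$ and $j$, and using $d_{\rm H}(\mathbf c_i,\mathbf c_j)>\beta n$, we obtain
$$e_2\le O(n^{-1/3})+K\,2^{n^{2/3}}z^{\beta n}.$$
This tends to zero because $\beta>\beta_0$. Part (a) is proved. ∎

### 3.3 Upper Bound (Converse Proof)

Suppose that a $(\kappa,\rho)$-sequence has $\limsup(e_1+e_2)<1$, and that $\log M\ge nR$ along a subsequence, where $R>F(\rho)$. All limits below are taken along this subsequence. We may assume $D,T\ge1$.

Choose $\rho'\in(\rho,1)$ with $\eta=R-F(\rho')>0$, and put $\lambda=1/(1-\rho')$. Let $P^*$ maximize $\Phi_{\rho'}$ over all distributions on $[\![M]\!]$, and call the maximum $\Phi^*$.

**Lemma 4.** We have $\Phi^*\ge\eta n$, and $P^*(j)\le2^{-\Phi^*}$ for every $j$.

*Proof.* Let $\bar P\in\mathcal P$ be the average type of the codewords, and let $P_{U|X}$ attain $F(\bar P,\rho')$. Pass the codeword of a uniform message $J_0$ through $W$ and, independently, through the memoryless channel $P_{U|X}$. Call the outputs $\mathbf Y$ and $\mathbf U$. Subadditivity and concavity of entropy give
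$$I(J_0;\mathbf U)\le nI(U;X),\qquad I(J_0;\mathbf Y|\mathbf U)\le nI(X;Y|U),$$
where $X\sim\bar P$. Averaging $\Phi_{\rho'}$ over the conditional laws of $J_0$ given $\mathbf U$ yields
$$\Phi^*\ge H(J_0|\mathbf U)-\lambda I(J_0;\mathbf Y|\mathbf U)\ge\log M-nF(\rho')\ge\eta n.$$

Let $q^*$ be the output law of $P^*$. By (1), $\Phi^*=\log Z(q^*)-\mathrm{KL}(P^*\|Q_{q^*})$, and also $\Phi^*\ge\Phi_{\rho'}(Q_{q^*})\ge\log Z(q^*)$. Hence $P^*=Q_{q^*}$ and $Z(q^*)=2^{\Phi^*}$. The second claim follows. ∎

From now on, $J\sim P^*$ and $\mathbf Y$ is the output when $\mathbf c_J$ is sent. The next lemma says that any label nearly determined by $J$ retains a fraction $\rho'$ of its entropy after $\mathbf Y$ is seen.

**Lemma 5.** Let $V$ be finite-valued and jointly distributed with $(J,\mathbf Y)$ in any way. If $H(V|J)\le\sigma n$ with $\sigma\le1/4$, then
$$H(V|\mathbf Y)\ge\rho'H(V)-n\,\xi(\sigma),\qquad\text{where }\xi(\sigma)=h(\sqrt\sigma)+\sqrt\sigma\log|\mathcal Y|.$$

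*Proof.* We have $\mathbb E\,\mathrm{KL}(P_{\mathbf Y|J,V}\|W_J)=I(V;\mathbf Y|J)\le\sigma n$. Apply Marton's inequality conditionally on $(J,V)$, and then Jensen's inequality. This gives a word $\mathbf Y'$ whose law given $(J,V)$ is $W_J$ and which satisfies $\mathbb E\,d_{\rm H}(\mathbf Y,\mathbf Y')\le n\sqrt\sigma$.

Fano's inequality in each coordinate and concavity give $H(\mathbf Y'|\mathbf Y)\le n\xi(\sigma)$. Thus $H(\mathbf Y'|V)\le H(\mathbf Y|V)+n\xi(\sigma)$. Since $\mathbf Y$ and $\mathbf Y'$ have the same law,
$$I(V;\mathbf Y)\le I(V;\mathbf Y')+n\xi(\sigma).\tag{4}$$

The chain $V-J-\mathbf Y'$ is Markov. By the maximality of $P^*$,
$$H(J|V)-\lambda I(J;\mathbf Y'|V)\le\Phi^*=H(J)-\lambda I(J;\mathbf Y').$$
This rearranges to $\lambda I(V;\mathbf Y')\le I(V;J)$. Hence $I(V;\mathbf Y')\le(1-\rho')H(V)$, and (4) gives the claim. ∎

Next we show that messages of large probability carry little total mass.

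**Lemma 6.** Let $\mathbb H=\{j:P^*(j)>1/K\}$ and $\alpha=P^*(\mathbb H)$. Then $\alpha\to0$.

*Proof.* Let $p=\sum_{\mathbf y}\max_jP^*(j)W_j(\mathbf y)$ be the success probability of maximum a posteriori decoding. Put $V=J$ if this decoding succeeds, and $V=\perp$ otherwise. Then $H(V|J)\le1$ and $H(V|\mathbf Y)\le1$, while $H(V)\ge p\eta n$ by Lemma 4. Lemma 5 gives $\rho'p\eta n\le1+n\xi(1/n)$, so $p\to0$.

Since $|\mathbb H|<K$, every $S\subseteq\mathbb H$ is an admissible target set. Let $f_S(\mathbf y)=2\Pr(\text{Yes}\mid\mathbf y,S)-1$. Put $s_j=1$ for $j\in S$ and $s_j=-1$ otherwise. For a uniformly random $S\subseteq\mathbb H$, the error conditions give
$$\alpha(1-e_1-e_2)\le\mathbb E_S\sum_{\mathbf y}f_S(\mathbf y)\sum_{j\in\mathbb H}s_jP^*(j)W_j(\mathbf y).$$
The signs $s_j$, $j\in\mathbb H$, are independent and unbiased, and $|f_S|\le1$. By the Cauchy–Schwarz inequality, the right side is at most
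$$\sum_{\mathbf y}\Big(\sum_jP^*(j)^2W_j(\mathbf y)^2\Big)^{1/2}\le\sum_{\mathbf y}\Big(q^*(\mathbf y)\max_jP^*(j)W_j(\mathbf y)\Big)^{1/2}\le\sqrt p.$$
Hence $\alpha\to0$. ∎

We now construct the hard target set. Put
$$N=\lfloor K/n\rfloor,\qquad\theta=\frac{\ln(nD)}N,$$
so that $\log(1/\theta)=\kappa n-o(n)$. Let $S$ be the set of values of $N$ independent draws from $P^*$, independent of the seed and of $(J,\mathbf Y)$. For large $n$, both $S$ and $S\cup\{J\}$ are admissible. Also $\Pr(J\in S)\le\alpha+1/n$.

Run the receiver on the target sets $S$ and $S\cup\{J\}$, with the same seed and the same output $\mathbf Y$. By the error conditions, the decisions differ with probability at least $1-e_1-e_2-\alpha-1/n$. When they differ, the first look-up with different answers concerns a bucket that contains $J$ and misses $S$. Both runs make this look-up.

Call a bucket $B$ *light* if $P^*(B)\le\theta$. Given the seed and $J$, the probability that $S$ misses some non-light bucket containing $J$ is at most $De^{-\theta N}=1/n$. Hence, with probability at least $1-e_1-e_2-\alpha-2/n$, the run on $S$ looks up a light bucket containing $J$.

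Fix the seed and $S$ so that the conditional probability $s$ of this event is at least as large. By Lemma 6, $s$ is bounded away from zero. The law of $(J,\mathbf Y)$ is unchanged, and the look-ups of the run on $S$ now depend only on $\mathbf Y$.

Let $V$ be the first light bucket containing $J$ that this run looks up, and let $V=\perp$ if there is none. Then
$$H(V|J)\le\log(D+1)=o(n),\qquad H(V|\mathbf Y)\le1+s\log T,\qquad H(V)\ge s\log\frac1\theta.$$
The last inequality holds because $\Pr(V=B)\le P^*(B)\le\theta$ for every light bucket $B$. Lemma 5 now yields
$$\log T\ge\rho'\kappa n-o(n).$$
This contradicts $T\le K^\rho2^{o(n)}$, since $\rho'>\rho$. Part (b) follows, and the proof of Theorem 1 is complete. ∎

## 4 Summary and Future Directions

We studied DKI with receivers that use a target-independent index with subexponential replication. For DMCs with distinct rows, we determined the trade-off between rate and look-up exponent in the limit of small target rate, with a strong converse at every positive target rate. In this model, the Shannon capacity is the supremum of the rates at which subexponentially many look-ups suffice. On the BSC, approaching the identification capacity forces the look-up exponent to 1, the exponent of exhaustive comparison.

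The following questions remain open.

- **Fixed Target Rate.** For $\rho>0$ and fixed $\kappa$, the bounds of Theorem 1 do not meet. The gap comes from the minimum distance used to reject non-targets.
- **Larger Memory.** If $D$ is a positive power of $K$, the error term in Lemma 5 is no longer negligible. The full trade-off among rate, memory and look-ups is unknown.
- **General Data Structures.** Our converse does not cover target-dependent layouts. It would be interesting to know whether function inversion [13] can exceed $F(\rho)$.

## Appendix A: Existence of the Inner Code

We prove Lemma 1. Put $\lambda=1/(1-\rho_0)$ and $G=H(P)-F(P,\rho_0)\ge0$. Let $\mathcal T$ be the set of words of length $\ell$ and type $P$. Fix $\gamma\in(0,1/3)$, to be chosen small in terms of $\delta$, $\lambda$ and $|\mathcal Y|$, and let $\ell$ be large.

**Step 1: A bound on the whole type class.** Let $\mathbf X\sim Q$ be supported on $\mathcal T$, with output $\mathbf Y$. Since the channel is memoryless,
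$$H(\mathbf X)\le\sum_tH(X_t|Y^{t-1}),\qquad I(\mathbf X;\mathbf Y)=\sum_tI(X_t;Y_t|Y^{t-1}).$$
Take $t$ uniform and $U=(t,Y^{t-1})$. Then $X_t\sim P$, and so
$$\Phi_{\rho_0}(Q)\le\ell G.\tag{5}$$

**Step 2: Random selection.** For $x\in\mathcal T$, let
$$\mathcal N(x)=\{y\in\mathcal Y^\ell:|\log W_x(y)+\ell H_0|\le\gamma\ell\}.$$
Then $|\mathcal N(x)|\le2^{\ell(H_0+\gamma)}$, and $W_x(\mathcal N(x))\to1$ uniformly in $x$. For $E\subseteq\mathcal T$, define
$$\mathcal N(E)=\bigcup_{x\in E}\mathcal N(x),\qquad\Gamma(E)=\{x\in\mathcal T:W_x(\mathcal N(E))\ge1-3\gamma\}.$$
Let $E$ be nonempty and $\mathbf X$ uniform on $\Gamma(E)$. Then $H(\mathbf Y|\mathbf X)=\ell H_0$ and $H(\mathbf Y)\le1+\log|\mathcal N(E)|+3\gamma\ell\log|\mathcal Y|$. With $c=\lambda(2+3\log|\mathcal Y|)$, inequality (5) gives
$$|\Gamma(E)|\le2^{\ell G}\,|E|^\lambda\,2^{c\gamma\ell}.$$

Form $\mathcal A$ by keeping each word of $\mathcal T$ independently with probability $2^{-\ell G}$. Its expected size is $2^{\ell(F(P,\rho_0)-o(1))}$, so $|\mathcal A|\ge2^{\ell R_0}$ with probability tending to 1.

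By the Chernoff bound, a binomial variable with mean $\mu$ reaches a level $u\ge6\mu$ with probability at most $2^{-u}$. Therefore
$$|\mathcal A\cap\Gamma(E)|\le|E|^\lambda\,2^{(c+1)\gamma\ell}\qquad\text{for all }E\subseteq\mathcal T,\tag{6}$$
except with probability at most $\sum_{k\ge1}|\mathcal X|^{\ell k}\,2^{-k2^{\gamma\ell}}$, which tends to zero. Here we used $\lambda\ge1$ and $\Gamma(\emptyset)=\emptyset$. Fix an $\mathcal A$ with both properties.

**Step 3: Level sets.** Let $q$ be any distribution on $\mathcal Y^\ell$. For an integer $0\le s\le s_1=\lceil\ell\log|\mathcal X|\rceil$, put
$$\mathcal A^{(s)}=\{x\in\mathcal A:\mathrm{KL}(W_x\|q)\le s\}.$$
For $x\in\mathcal A^{(s)}$ and $\mathbf Y\sim W_x$, let $\iota=\log(W_x(\mathbf Y)/q(\mathbf Y))$. The negative part of $\iota$ has mean at most 1, because $\log u\le u$. So its positive part has mean at most $s+1$.

By Markov's inequality, $\iota\le s+1+\gamma\ell$ with probability at least $\gamma/(\log|\mathcal X|+3)$. Intersecting this event with $\{\mathbf Y\in\mathcal N(x)\}$ shows that
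$$B=\{y:\log q(y)\ge-\ell H_0-s-1-2\gamma\ell\}$$
has $W_x$-probability at least half this constant.

Let $B'$ be the set of words within distance $\gamma\ell$ of $B$. By the blowing-up lemma, $W_x(B')\ge1-\gamma$ for all $x\in\mathcal A^{(s)}$. Also,
$$\log|B'|\le\ell H_0+s+1+\ell\big(2\gamma+h(\gamma)+\gamma\log|\mathcal Y|\big).$$

Start with $E=\emptyset$. While some $x\in\mathcal A^{(s)}$ satisfies $W_x\big((B'\cap\mathcal N(x))\setminus\mathcal N(E)\big)\ge\gamma$, add it to $E$. Each step covers at least $\gamma2^{\ell(H_0-\gamma)}$ new points of $B'$. The process therefore stops with
$$\log|E|\le s+\log(2/\gamma)+\ell\big(3\gamma+h(\gamma)+\gamma\log|\mathcal Y|\big).$$
At that point every $x\in\mathcal A^{(s)}$ has $W_x(\mathcal N(E))\ge W_x(B'\cap\mathcal N(x))-\gamma\ge1-3\gamma$. Thus $\mathcal A^{(s)}\subseteq\Gamma(E)$. For $\gamma$ small and $\ell$ large, uniformly in $q$ and $s$, (6) gives
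$$|\mathcal A^{(s)}|\le2^{\lambda s+\delta\ell/2}.$$

**Step 4: Summation.** Let $Q$ be a distribution on $\mathcal A$ with output law $q$. Group the words of $\mathcal A$ by $\lceil\mathrm{KL}(W_x\|q)\rceil$. Then
$$Z(q)\le\sum_{s=0}^{s_1}|\mathcal A^{(s)}|\,2^{-\lambda(s-1)}+|\mathcal A|\,2^{-\lambda s_1}\le(s_1+1)2^{\lambda+\delta\ell/2}+1\le2^{\delta\ell}.$$
By (1), $\Phi_{\rho_0}(Q)\le\log Z(q)\le\delta\ell$. ∎

## Appendix B: Evaluation for the BSC

We prove Corollary 1. Put $\lambda=1/(1-\rho)$ and $f(p)=h(p*\varepsilon)-h(\varepsilon)$, which increases on $[0,1/2]$. By symmetry it suffices to consider $X\sim\mathrm{Bern}(a)$ with $a\le\bar A$.

For any $U$, write $H(X|U)=h(p)$ with $p\le a$. Mrs. Gerber's lemma gives $I(X;Y|U)\ge f(p)$. For each $p\le a$, equality is attained by taking $X$ to be the modulo-2 sum of a suitable bit $U$ and an independent $\mathrm{Bern}(p)$ variable. Hence
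$$F(\mathrm{Bern}(a),\rho)=\min_{0\le p\le a}\{h(a)-h(p)+\lambda f(p)\}.$$
This is nondecreasing in $a\in[0,1/2]$. Indeed, if $p'$ is optimal for $a'>a$, then $p=\min\{p',a\}$ gives no larger a value for $a$. The formula of Corollary 1 follows.

At $p=0$, the function $h$ has infinite slope and $f$ has finite slope. The minimum is therefore strictly below $h(\bar A)$.

Finally, let $\bar A=1/2$. The expansion
$$1-h(p)=\sum_{k\ge1}\frac{(1-2p)^{2k}}{2k(2k-1)\ln2}$$
and the identity $1-2(p*\varepsilon)=(1-2p)(1-2\varepsilon)$ give $1-h(p*\varepsilon)\le(1-2\varepsilon)^2(1-h(p))$. If $\rho\le4\varepsilon(1-\varepsilon)$, then $\lambda(1-2\varepsilon)^2\le1$. Consequently,
$$1-h(p)+\lambda f(p)\ge\lambda(1-h(\varepsilon)),$$
with equality at $p=1/2$. ∎
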